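\documentclass[reprint,amsmath,amssymb,aps,onecolumn]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\aH}{\alpha_c^{H}}
\newcommand{\aF}{\alpha_c^{FP}}
\begin{document}

\title{The Hebbian Capacity of Diluted Threshold-Linear Networks Lies Just Beyond the Edge of Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Highly diluted threshold-linear networks with Hebbian weights can exceed the Gardner capacity, which counts fixed points. We ask whether the Hebbian state retrieved at capacity is itself a stable fixed point, and prove that it is not. Whatever the distribution of stored rates, every stationary point of the classical capacity formula is a chaotic retrieval state. The largest load compatible with fixed-point retrieval is therefore reached exactly at marginal stability. The overshoot is nevertheless small: as the capacity grows, the optimal state approaches the edge of chaos and the two capacities become equivalent, uniformly over distributions.
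\end{abstract}
\maketitle

\section{Introduction}
How many memories can a local learning rule store, compared with the best possible weights? For threshold-linear (TL) units, Sch\"onsberg, Roudi and Treves \cite{SRT} computed the optimal capacity $\alpha_c^G$ with Gardner's method \cite{Gar88} and compared it with the capacity $\aH$ of a highly diluted Hebbian network \cite{Tre91,TR91}. They found that $\aH$ can be the larger, because Hebbian retrieval returns a sparser version of the stored pattern.

The two calculations do not count the same objects, however. Gardner's counts fixed points. The Hebbian one asks only that the overlap and the noise variance be stationary, and then optimizes the gain and the threshold. Individual rates could go on fluctuating forever. Do they?

Such fluctuations are known in other models. Nearby states need not merge in diluted binary networks \cite{DGZ}, and diluted networks of sigmoidal units have a phase of chaotic retrieval \cite{TT91,PB18,PAB23}. The criterion for chaos goes back to random networks \cite{SCS,MSS}, and was worked out for TL units with unstructured weights in \cite{KS15}. These studies draw phase diagrams for particular pattern statistics or connectivity ensembles. For TL memories, the available results concern other architectures. Fully connected Hebbian networks break replica symmetry only in a small part of their phase diagram \cite{Tre91b}, and networks with minimal-norm weights have a separate critical load for stability \cite{CL25}. We know of no result that locates the optimum of the diluted Hebbian network relative to the onset of chaos.

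One might expect the answer to depend on the stored distribution, as the capacity itself strongly does. We show that it does not. The optimum is on the chaotic side for \emph{every} distribution (Theorem~\ref{t1}), and the best fixed-point state is exactly marginal (Theorem~\ref{t2}). In any network of large capacity the optimum is also close to the edge, and restoring stability costs a vanishing fraction of the memories (Theorem~\ref{t3}). Thus tuning gain and threshold for capacity alone also tunes the network to the edge of chaos. All proofs are in the Supplemental Material.

\section{Model Description}
There are $N$ units and $p=\lfloor\alpha C\rfloor$ patterns. The stored rates $\eta_i^\mu$ are independent copies of a non-constant variable $\eta$ of finite variance. Let $S_i^\mu$ be the same rates standardized to mean $0$ and variance $1$. Unit $i$ receives input from a set $\partial i$ of $C$ other units, chosen uniformly and independently for each $i$. With covariance learning and parallel updates,
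\begin{equation}
V_i(t+1)=g\,[h_i(t)-\theta]^+,\qquad
h_i(t)=\frac1C\sum_{j\in\partial i}\sum_{\mu=1}^pS_i^\mu S_j^\mu V_j(t).
\label{dyn}
\end{equation}
High dilution means that $N\to\infty$ first and then $C\to\infty$.

In a state retrieving the first pattern, the input to a unit is a signal $W=rS^1$, with overlap $r>0$, plus a Gaussian noise $Z$. We measure inputs and threshold in units of the standard deviation of the noise, so that
\[
V=g[x+Z]^+,\qquad x=W-\theta,\qquad Z\sim{\cal N}(0,1).
\]
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
\[
m(x)=\E[x+Z]^+=x\Phi(x)+\varphi(x),\qquad
s(x)=\E([x+Z]^+)^2=x\,m(x)+\Phi(x).
\]
Then $s'=2m$ and $m'=\Phi$. With $\av\cdot$ the average over $S^1$, define
\begin{equation}
P=\av\varphi,\quad f_r=\av\Phi,\quad M=\av m,\quad A=\av s,\qquad
D=\av{W\varphi},\quad B=\av{W\Phi},\quad K=\av{Wm},
\label{defs}
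\end{equation}
all functions being evaluated at $x$. Here $f_r$ is the fraction of units active at retrieval. The overlap and the noise reproduce themselves when $gK=r^2$ and $\alpha g^2A=1$. Each pair $(r,\theta)$, which we call a \emph{state}, therefore determines a gain and a load, and
\begin{equation}
\alpha(r,\theta)=\frac{K^2}{r^4A},\qquad \aH=\sup_{r>0,\ \theta\in\mathbb R}\alpha(r,\theta).
\label{cap}
\end{equation}
This is the capacity formula of \cite{Tre91,TR91} used in \cite{SRT}. In the notation of those papers, $A_2=K/r^2$, $A_3=A$, $\theta=-(w+v)$ and $r=v\sqrt{(1-a)/a}$, where $a=\av\eta^2/\av{\eta^2}$ is the sparsity.

\section{Stability Analysis}
A small random perturbation is transmitted only by active units. At each step its squared norm is multiplied by
\begin{equation}
\Lambda=\alpha g^2f_r=f_r/A .
\end{equation}
This is the usual criterion for chaos \cite{SCS,MSS,TT91,KS15}. For completeness we give its exact meaning for Eq.~\eqref{dyn}. For standard normals $Z,Z'$ with correlation $c$, let $\Psi(c)=\av{\E\,[x+Z]^+[x+Z']^+}/A$, and write $\Psi^t$ for the $t$-th iterate of $\Psi$.

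\begin{proposition}\label{p1}
Let $\eta$ have all moments finite. Fix a state, with its gain and load. Start two copies of the network from $V_i(0)=g[x_i+Z_i]^+$ and $V_i'(0)=g[x_i+Z_i']^+$, where $x_i=rS_i^1-\theta$ and the $(Z_i,Z_i')$ are fresh independent standard normal pairs with correlation $c_0\in[0,1)$. In the highly diluted limit, at every fixed $t$, the overlap is $r$ and, in probability,
\[
\frac{\alpha}{2N}\sum_i\big(V_i(t)-V_i'(t)\big)^2\to1-\Psi^{t+1}(c_0),\qquad
\frac{\alpha}{2N}\sum_i\big(V_i(t+1)-V_i(t)\big)^2\to1-\Psi^{t+1}(0).
\]
As $t\to\infty$, both limits tend to $0$ if $\Lambda\le1$. If $\Lambda>1$, both tend to the same positive number, however close $c_0$ is to $1$.
\end{proposition}

We accordingly speak of a \emph{fixed-point state} when $\Lambda\le1$ and of a \emph{chaotic state} when $\Lambda>1$. In a chaotic state the memory is retained but the rates never settle. Our main result is the following.

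\begin{theorem}\label{t1}
For every distribution of $\eta$ with finite variance, $\Lambda>1$ at every stationary point of $\alpha(r,\theta)$ with $r>0$.
\end{theorem}

The result is tied to the sparsification described in \cite{SRT}. At a stationary point one finds the identity
\begin{equation}
\Lambda-1=D/K .
\label{key}
\end{equation}
The ratio $D/P$ is the mean signal of the units whose total input lies exactly at threshold. The optimum is therefore chaotic if and only if these marginal units have, on average, a stored rate above the mean. Theorem~\ref{t1} says that an optimal threshold is always this selective. The proof (Sects.~B--D) replaces an arbitrary distribution by a two-point measure, and then uses a concavity property of the Gaussian Mills ratio.

\section{Comparison with Fixed-Point Capacities}
The Hebbian quantity that counts fixed points is
\begin{equation}
\aF=\sup\{\alpha(r,\theta):\ \Lambda(r,\theta)\le1\}.
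\end{equation}

\begin{theorem}\label{t2}
Let $\av{\eta^4}<\infty$. Then $\tfrac12\le\aF\le\aH<\infty$, and the following hold.
\begin{enumerate}
\item Along any sequence of states with $\alpha\to\aH$, one has $\liminf\Lambda\ge1$. If $\aH>\frac12$, then $\aH$ is attained, it is attained only by chaotic states, and $\aF<\aH$.
\item Along any sequence of fixed-point states with $\alpha\to\aF$, one has $\Lambda\to1$. If $\aF>\frac12$, then $\aF$ is attained by a state with $\Lambda=1$.
\item If $\eta$ has positive skewness, then $\aF>\frac12$.
\end{enumerate}
\end{theorem}

The last condition covers the binary distributions with $a<1/2$, and all the ternary, quaternary, exponential and log-normal distributions of \cite{SRT}. For each of them, the Hebbian capacity reported there is the load of a chaotic state and strictly overestimates the fixed-point capacity. By how much?

\begin{theorem}\label{t3}
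There is an absolute constant $\kappa$ with the following property. Let $\av{\eta^4}<\infty$ and $\aH>\frac12$, and put $L=\ln(3+\aH)$. Then every state attaining $\aH$ satisfies
\[
0<\Lambda-1\le\kappa\sqrt{\frac{\ln L}{L}},\qquad\text{and moreover}\qquad
0<1-\frac{\aF}{\aH}\le\kappa\,\frac{\ln L}{L^2}.
\]
\end{theorem}

The distribution enters these bounds only through its capacity. Whether the capacity is made large by sparse coding or by a long tail, the optimum converges to the edge of chaos. We have not optimized $\kappa$. As an illustration, not used in any proof, an approximate evaluation for binary patterns with $a=0.1$ gives $\aH\approx0.985$ with $\Lambda\approx1.09$, and $\aF\approx0.981$.

Theorem~\ref{t3} shows that the comparison made in \cite{SRT} survives. In any family of distributions with $\aH\to\infty$, the ratios $\aH/\alpha_c^G$ and $\aF/\alpha_c^G$ are asymptotically equal. If Hebbian learning beats the Gardner bound there by a fixed factor, it also does so with fixed-point states.

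\section{Discussion}
The diluted TL network cannot be at its Hebbian capacity and at rest. This holds without any assumption on the shape of the stored distribution, and it contrasts with the restricted role of replica symmetry breaking in the fully connected network \cite{Tre91b}. At large capacity the conflict is mild, since a slight increase of the threshold relative to the noise removes the chaos (Sect.~F). Near-critical dynamics during recall therefore need no separate tuning mechanism in this model. They follow from maximizing the number of memories.

Three limitations should be kept in mind. First, $\Lambda\le1$ is necessary for a stable fixed point, but the overlaps and the mean activity must be stable as well, for instance through the uniform feedback included in \cite{Tre91,SRT}. We do not analyze those modes. Second, Proposition~\ref{p1} concerns parallel updates. In continuous time the linear instability has the same criterion \cite{KS15}, but the static equations cease to describe the state beyond it \cite{PAB23}. Theorem~\ref{t1} then says that Eq.~\eqref{cap} is evaluated outside its range of validity, and the capacity for chaotic retrieval remains to be found. Third, we have treated only high dilution. It would be interesting to know for which partial connectivities the optimum returns to the stable side.

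\section*{Supplemental Material}

\subsection{Dynamics of the diluted network}
We prove Proposition~\ref{p1} by the tree argument of \cite{DGZ}. Fix $C$ and a time horizon. As $N\to\infty$, the units that influence two given units form two disjoint $C$-ary trees with probability tending to one. Each rate is bounded by a polynomial in the absolute values of finitely many pattern entries and initial values, so its moments are bounded uniformly in $N$. Averages over units therefore converge to expectations at the root of a tree.

Let $\mathbf S=(S^1,\dots,S^p)$ be the entries of the root, and let $\sigma$ label a copy and a time. We show by induction on the horizon that, as $C\to\infty$:
\begin{itemize}
\item[(a)] all moments of $V(\sigma)$ stay bounded;
\item[(b)] the conditional law of $(V(\sigma))_\sigma$ given $\mathbf S$ converges in probability to that of $(g[rS^1-\theta+Z(\sigma)]^+)_\sigma$, where $Z$ is a centered Gaussian vector with unit variances, independent of $\mathbf S$.
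\end{itemize}
Both hold at time $0$. For the induction step put $q=p-1$, $\xi_j=q^{-1/2}\sum_{\nu\ge2}S^\nu S_j^\nu$ and $Y=q^{-1/2}\sum_{\nu\ge2}S^\nu$, and define $Y_j$ likewise for the child $j$. Then
\[
h(\sigma)=S^1\,\frac1C\sum_jS_j^1V_j(\sigma)+\frac{\sqrt q}{C}\sum_j\xi_jV_j(\sigma).
\]
Given $\mathbf S$, the terms of each sum are independent and identically distributed. The first average tends to $gK/r=r$. By symmetry among the patterns $\nu\ge2$, the second part of $h$ has conditional mean $Y\,\E[Y_jV_j(\sigma)]$.

By (a) and (b), the conditional expectations of $V_j(\sigma)$ and $V_j(\sigma)V_j(\sigma')$ given $\mathbf S_j$ differ from functions of $S_j^1$ alone by $o(1)$ in $L^2$. The variables $Y_j$ and $\xi_j$ are independent of $S_j^1$, and they have bounded moments by Rosenthal's inequality. Also $\E Y_j=0$ and $\E[\xi_j^2|\mathbf S]\to1$. Hence the conditional mean tends to zero, and the conditional covariance tends to $\alpha\lim\E[V(\sigma)V(\sigma')]$. On the diagonal this equals $\alpha g^2A=1$. Lyapunov's central limit theorem now gives (b), and Rosenthal's inequality gives (a).

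We have also shown that the correlation between two noises is mapped by $\Psi$ at each step. The initial noises of the root are independent of its later ones. Since $\E V^2=1/\alpha$, the two limits in the proposition follow.

Finally, the Hermite expansion gives $\Psi(c)=\sum_k\psi_kc^k$ with $\psi_k\ge0$, $\psi_0=\av{m^2}/A>0$ and $\psi_2=\av{\varphi^2}/2A>0$. Moreover $\Psi(1)=1$ and $\Psi'(1)=f_r/A=\Lambda$. So $\Psi$ is increasing and strictly convex on $[0,1]$. Its iterates on $[0,1)$ converge to $1$ if $\Lambda\le1$, and to its unique fixed point in $(0,1)$ if $\Lambda>1$. \hfill$\square$

\subsection{A concavity property of the Mills ratio}
Let $R=\Phi/\varphi=\int_0^\infty e^{xy-y^2/2}dy$. Then $R'=1+xR=m/\varphi$, $R''=s/\varphi$ and $R'''=2R'+xR''$. Define
\[
\gamma=\frac\Phi m=\frac R{R'},\qquad n=\frac1\gamma=x+\frac1R,\qquad \beta=\frac sm=\frac{R''}{R'}=x+\gamma .
\]
Being Laplace transforms of positive densities, $R$ and $R'$ are strictly log-convex. Hence $n'>0$, $\beta'>0$ and $\gamma'<0$. A subscript $i$ will denote the value at $x_i$.

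\begin{lemma}\label{l1}
For all $x_1<x_2$,
\[
\frac{\beta_1+\beta_2}2<\frac{x_2R_2-x_1R_1}{R_2-R_1}.
\]
\end{lemma}

\emph{Proof.} Since $d(xR)/dR=\beta$, the right side is the mean of $\beta$ with respect to $dR$. It suffices to show that $\beta$ is a strictly concave function of $R$. We have $d^2\beta/dR^2=-F/R'^2$, where $F=\beta\beta'-\beta''$. From $\beta'=2+x\beta-\beta^2$ we get $F=(3\beta-x)\beta'-\beta$. Differentiating, and substituting $\beta''=\beta\beta'-F$,
\[
F'+(3\beta-x)F=\beta'\,[\,3\beta'-2+(3\beta-x)\beta\,]=2\beta'(\beta'+\beta^2)>0 .
\]
Thus $R'^3e^{-x^2/2}F$ is strictly increasing. As $x\to-\infty$ it tends to $0$, because $R'$ and $\beta$ stay bounded and so $F=O(x^2)$. Hence $F>0$. \hfill$\square$

\subsection{Reduction to two activity levels}
The next lemma is a Gaussian quadrature in the spirit of the theory of Chebyshev systems \cite{KS66}. We prove it directly.

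\begin{lemma}\label{l2}
Let $x$ be a non-constant random variable of finite variance. There is a measure with positive weights at two points $x_1<x_2$, not necessarily normalized, whose integral $\av\cdot_2$ satisfies:
\begin{itemize}
\item[(i)] $\av u_2=\av u$ for $u=\varphi,\ x\varphi,\ \Phi,\ x\Phi$;
\item[(ii)] $\av s_2\le\av s$;
\item[(iii)] $\av{x+\theta}_2\ge\av{x+\theta}$ for every $\theta\le-x_1$.
\end{itemize}
\end{lemma}

\emph{Proof.} If $x$ takes only two values, use its own law. Assume that its support has at least three points.

\emph{Construction.} Let $Q$ be the law of $x$ reweighted by $\varphi(x)$ and normalized. For (i) it is enough to find a two-point probability law with the same means of $x$, $R$ and $xR$ as $Q$. We then multiply its weights by $\av\varphi/\varphi(x_i)$.

Put $\bar x=\E_Qx$, $\bar R=\E_QR$ and $x_*=R^{-1}(\bar R)$. Strict convexity of $R$ gives $x_*>\bar x$. For $x_2>x_*$, the line through $(x_2,R_2)$ and $(\bar x,\bar R)$ meets the graph of $R$ again at a unique $x_1<\bar x$, which depends continuously on $x_2$. The law on $\{x_1,x_2\}$ with mean $\bar x$ gives $R$ the mean $\bar R$. Under this law the covariance of $x$ and $R$ is $(x_2-\bar x)(\bar R-R_1)$.

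This covariance tends to $\infty$ as $x_2\to\infty$, since $\bar R-R_1>\bar R-R(\bar x)>0$. It tends to $(x_*-\bar x)\bar R$ as $x_2\downarrow x_*$, since then $x_1\to-\infty$. On the other hand $xR$ is a strictly convex function of $R$, because $\beta$ increases. Jensen's inequality gives ${\rm Cov}_Q(x,R)>(x_*-\bar x)\bar R$. Some $x_2$ therefore matches the covariance, which proves (i).

\emph{Signs.} Let $U(y)=\av{\varphi(x)e^{xy}}-\av{\varphi(x)e^{xy}}_2$. Then $U(y)e^{-y^2/2}$ is the difference between the densities of $x+Z$ under the two measures. Property (i) says that
\begin{equation}
U(0)=U'(0)=0,\qquad \int_0^\infty Ue^{-y^2/2}dy=\int_0^\infty yUe^{-y^2/2}dy=0 .
\label{orth}
\end{equation}
Moreover,
\[
(\partial_y-x_1)^2(\partial_y-x_2)^2U=\av{(x-x_1)^2(x-x_2)^2\varphi(x)e^{xy}}>0 .
\]
By Rolle's theorem, $U$ has at most four real zeros and $(\partial_y-x_1)U$ has at most three, counted with multiplicity. By Eq.~\eqref{orth}, $U$ changes sign at least twice on $(0,\infty)$. Its zeros are therefore exactly $0,0,y_1,y_2$, with $0<y_1<y_2$.

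Each of the four operators then removes exactly one zero, and leaves the remaining ones within the convex hull of the previous ones. To the right of its last zero, each function thus has the same sign as the next. So $U>0$ beyond $y_2$, and $U$ has everywhere the sign of $y^2(y-y_1)(y-y_2)$. Using Eq.~\eqref{orth},
\[
\av s-\av s_2=\int_0^\infty(y-y_1)(y-y_2)\,Ue^{-y^2/2}dy>0,
\]
which is (ii).

The three zeros of $(\partial_y-x_1)U$ lie in $[0,y_2]$. On $y<0$ the function $e^{-x_1y}U(y)$ is therefore monotone. It is positive there and vanishes at $0$, so it decreases. Extend it by zero on $y\ge0$ and call the result $u$. For $\theta\le-x_1$, Eq.~\eqref{orth} gives
\[
\av{x+\theta}-\av{x+\theta}_2=\int_{-\infty}^0(y+\theta)Ue^{-y^2/2}dy
\le e^{x_1^2/2}\int_{\mathbb R}(y-x_1)\,u(y)\,e^{-(y-x_1)^2/2}dy\le0 .
\]
The last step holds because $u$ is nonincreasing. This is (iii). \hfill$\square$

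\subsection{Every stationary point is chaotic}
\emph{Stationarity.} The definitions \eqref{defs} and $x=W-\theta$ give, in every state,
\begin{equation}
A-f_r=\av{xm}=K-\theta M,\qquad \av{W^2\Phi}=K+\theta B-D,\qquad P=M-B+\theta f_r .
\label{ids}
\end{equation}
Since $\av W=0$ and $\Phi,m$ increase strictly, $B$ and $K$ are positive. Put $\lambda=K/A$. Then
\[
\tfrac12\partial_\theta\ln\alpha=\frac MA-\frac BK,\qquad
\tfrac12r\partial_r\ln\alpha=\frac{\av{W^2\Phi}}K-1-\lambda .
\]
At a stationary point, therefore,
\begin{equation}
B=\lambda M,\qquad \av{W^2\Phi}=(1+\lambda)K .
\label{stat}
\end{equation}
Combining this with Eq.~\eqref{ids} gives $D=\theta B-\lambda K=\lambda(f_r-A)$, which is Eq.~\eqref{key}.

\emph{Proof of Theorem~\ref{t1}.} Suppose that $\Lambda\le1$ at a stationary point. Set $\tau=(A-f_r)/M\ge0$ and $\psi=\varphi+\tau\Phi>0$. Then $D=-\tau B$, $K=(\theta+\tau)M$ and $A=f_r+\tau M$. Together with $BA=KM$, these relations give
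\begin{equation}
\av{W\psi}=0,\qquad B(f_r+\tau M)=(\theta+\tau)M^2,\qquad \av{(x-\tau)m}=0,\qquad \av W=0 .
\label{four}
\end{equation}
Pass to the two-point measure of Lemma~\ref{l2}, keeping $\theta$, $\tau$ and $W=x+\theta$. By (i), the quantities $f_r,M,B,D$ are unchanged, so the first two equalities persist. The first of them forces $W_1<0<W_2$, so (iii) applies. Since $xm=s-\Phi$, the last two equalities become
\begin{equation}
\av{(x-\tau)m}_2\le0,\qquad \av W_2\ge0 .
\label{two}
\end{equation}

Put $\ell_1=\tau-x_1$, $\ell_2=x_2-\tau$ and $\Delta=\ell_1+\ell_2$. The first inequality in \eqref{two} gives $\ell_1>0$. The second, together with $\av{W\psi}_2=0$, gives $\psi_1\ge\psi_2$, that is,
\[
\int_{-\ell_1}^{\ell_2}y\,\varphi(\tau+y)\,dy\ge0 .
\]
Since $\tau\ge0$, we have $\varphi(\tau+y)\le\varphi(\tau-y)$ for $y\ge0$. The integral would be negative if $\ell_2<\ell_1$. Hence
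\begin{equation}
0<\ell_1\le\ell_2 .
\label{mid}
\end{equation}

Rescale the measure so that $M=1$, and let $1-z$ and $z$ be the contributions of $x_1$ and $x_2$ to $M$. The first inequality in \eqref{two} reads $z\le\ell_1/\Delta$, and $\ell_1/\Delta\le\frac12$ by \eqref{mid}. Define
\[
k_1=\frac{\psi_1}{m_1}=1+\ell_1\gamma_1,\qquad k_2=\frac{\psi_2}{m_2}=1-\ell_2\gamma_2,\qquad \bar k=(1-z)k_1+zk_2 ,
\]
all of which are positive. Solving $\av{W\psi}_2=0$ for $\theta$ yields
\[
\theta+\tau=\frac{(1-z)\ell_1k_1-z\ell_2k_2}{\bar k},\qquad
W_1=-\frac{z\Delta k_2}{\bar k},\qquad W_2=\frac{(1-z)\Delta k_1}{\bar k}.
\]
Consequently $f_r=\gamma_1-z(\gamma_1-\gamma_2)$ and $B=z(1-z)\Delta\Gamma/\bar k$, where
\[
\Gamma=k_1\gamma_2-k_2\gamma_1=\gamma_1\gamma_2\Big(\frac1{R_1}-\frac1{R_2}\Big)>0 .
\]
The second equality in \eqref{four} becomes
\[
z\Delta\Gamma\,[\,\tau+\gamma_1-z(\gamma_1-\gamma_2)\,]+\frac z{1-z}\,\ell_2k_2=\ell_1k_1 .
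\]
The left side increases with $z$ on $(0,\frac12]$, because $\gamma_1>\gamma_2>0$. Replace $z$ by its upper bound $\ell_1/\Delta$ and divide by $\ell_1$. Using $\tau=(\ell_2x_1+\ell_1x_2)/\Delta$ and $\beta=x+\gamma$, we obtain
\[
\Gamma\,\frac{\ell_2\beta_1+\ell_1\beta_2}\Delta\ \ge\ k_1-k_2=\gamma_1\gamma_2(\ell_2n_1+\ell_1n_2).
\]
Now
\[
\ell_2n_1+\ell_1n_2=\frac{x_2}{R_1}-\frac{x_1}{R_2}+\tau(n_2-n_1),
\]
and the last term is nonnegative. By \eqref{mid} and $\beta_1<\beta_2$, it follows that
\[
\frac{\beta_1+\beta_2}2\ \ge\ \frac{\ell_2\beta_1+\ell_1\beta_2}\Delta\ \ge\ \frac{x_2R_2-x_1R_1}{R_2-R_1}.
\]
This contradicts Lemma~\ref{l1}. \hfill$\square$

\subsection{The fixed-point capacity}
We prove Theorem~\ref{t2}. Since $\av W=0$,
\begin{equation}
K=\av{W[m(x)-m(-\theta)]}=r^2\Big\langle S^2\int_0^1\Phi(urS-\theta)\,du\Big\rangle ,
\label{Kform}
\end{equation}
where the integrand of the first average is nonnegative. So $\alpha$ and $\Lambda$ extend continuously to $r=0$, with $\alpha(0,\theta)=\Phi(-\theta)^2/s(-\theta)$. The derivative of $\Phi^2/s$ has the sign of
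\[
\varphi s-\Phi m=x(\varphi m-\Phi^2)=-x\Phi^2n' .
\]
On the line $r=0$, the load therefore has its unique maximum $\frac12$ at $\theta=0$, where $\Lambda=1$. The states with $\theta=0$ and $r>0$ have $A-f_r=K>0$, so they are fixed-point states. This gives $\aF\ge\frac12$. For these states, as $r\to0$,
\[
K/r^2=\tfrac12+\tfrac12\varphi(0)\av{S^3}\,r+o(r),\qquad A=\tfrac12+O(r^2),
\]
which proves part 3.

Next we show that $\{\alpha\ge\frac12\}$ is compact in $[0,\infty)\times\mathbb R$. Cauchy--Schwarz and $m^2\le s$ give $K^2\le r^2A$. Equation~\eqref{Kform} gives $K\le r^2$, and Jensen's inequality gives $A\ge s(-\theta)$. Thus
\begin{equation}
\alpha\le1/r^2,\qquad \alpha\le1/s(-\theta),
\label{crude}
\end{equation}
which bounds $r$ above and $\theta$ below. For $\theta>0$, split Eq.~\eqref{Kform} at $W=\theta/4$ to get
\[
K\le r^2\Phi(-3\theta/4)+\av{W^2;\,W>\theta/4}^{1/2}A^{1/2}.
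\]
Hence
\[
\sqrt\alpha\le\frac{\Phi(-3\theta/4)}{\sqrt{s(-\theta)}}+\frac{4\av{S^4}^{1/2}}\theta .
\]
Since $s(-\theta)\sim2\varphi(\theta)/\theta^3$, the right side tends to $0$ as $\theta\to\infty$, uniformly in $r$. The same bounds show that $\{\alpha\ge\frac14\}$ is compact. In particular $\aH<\infty$, and maximizing sequences for either problem are eventually bounded.

Consider a limit point of a maximizing sequence. If it has $r=0$, it must be $(0,0)$. Then the supremum is $\frac12$ and $\Lambda=1$. Suppose instead that it has $r>0$. For the unconstrained problem it is a stationary point, so $\Lambda>1$ by Theorem~\ref{t1}. For the constrained problem it has $\Lambda\le1$. If $\Lambda<1$, it would be a local maximum of $\alpha$, which Theorem~\ref{t1} excludes. So $\Lambda=1$.

Finally, if $\aF=\aH>\frac12$, a constrained maximizer would be a global maximizer with $\Lambda=1$, which is again excluded. \hfill$\square$

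\subsection{Distance from the edge of chaos}
We prove Theorem~\ref{t3}. Work at a global maximizer, and put $b=M/A=B/K$. The symbol $\lesssim$ hides only absolute constants.

\emph{A priori bounds.} By Eq.~\eqref{key},
\[
\partial_\theta^2\ln\alpha=2(D/K-b^2)-(2\Lambda-4b^2)=2(b^2-1).
\]
This is nonpositive, so $b\le1$. The first identity in \eqref{ids} reads $(\Lambda-1)+\lambda=\theta b$, and both terms on the left are positive. Hence
\begin{equation}
0<\lambda<\theta b\le\theta,\qquad \Lambda<1+\theta .
\label{apriori}
\end{equation}
Fix a large absolute constant $\theta_0$. If $\theta\le\theta_0$, then $\Lambda$ is bounded by \eqref{apriori} and $L\in[\ln3.5,\,\ln(3+1/s(-\theta_0))]$ by \eqref{crude}. The theorem then holds for a suitable $\kappa$. From now on let $\theta>\theta_0$. Then \eqref{crude} gives $L\le\theta^2$, so it suffices to prove
\begin{equation}
\Lambda-1\lesssim\frac{\sqrt{\ln\theta}}\theta,\qquad 1-\frac{\aF}{\aH}\lesssim\frac{(\Lambda-1)^2}{\theta^2}.
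\label{goal}
\end{equation}

\emph{Three moment estimates.} First, $\alpha\ge\frac12$ and $A\ge s(-\theta)$ give
\begin{equation}
\av{W^2}=\frac K{\sqrt{\alpha A}}\lesssim\theta^{3/2}e^{\theta^2/4}K .
\label{e1}
\end{equation}

Second, for either sign of $W$,
\[
s(x)-s(-\theta)-2Wm(-\theta)\le2W[m(x)-m(-\theta)].
\]
So $A\le s(-\theta)+2K$ in every state. Let tildes denote the state $(8r,\theta)$. Then $\tilde A\le A+2\tilde K$, and global optimality gives
\[
\tilde K^2\le8^4\,\frac{K^2}A\,\tilde A\le8^4(K^2+2\lambda K\tilde K).
\]
By \eqref{apriori}, $\tilde K\lesssim\theta K$. When $W>\theta/4$ we have $m(8W-\theta)-m(-\theta)\ge3W$. Equation~\eqref{Kform}, applied to $\tilde K$, now yields
\begin{equation}
\av{W^2;\,W>\theta/4}\lesssim\theta K .
\label{e2}
\end{equation}

Third, let $\chi=\Phi-m^2/s$, which is positive by Cauchy--Schwarz. Also $\lambda K=K^2/A\le\av{W^2m^2/s}$, again by Cauchy--Schwarz. Equation~\eqref{stat} therefore gives
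\begin{equation}
\av{W^2\chi}\le K .
\label{e3}
\end{equation}
One has $\chi\sim\Phi/2$ as $x\to-\infty$ and $\chi\sim x^{-2}$ as $x\to+\infty$. By continuity, for all $x$,
\begin{equation}
\varphi\lesssim(1+[-x]^+)\,\chi,\qquad \Phi\lesssim\big(1+([x]^+)^2\big)\,\chi .
\label{chi}
\end{equation}

\emph{Bounds on $D$ and $B$.} Write $D=\av{W[\varphi(x)-\varphi(-\theta)]}$ and $B=\av{W[\Phi(x)-\Phi(-\theta)]}$. Put $y=\sqrt{2\ln\theta}$ and split both averages into three regions.
\begin{itemize}
\item If $W\le\theta/4$, both integrands are at most $W^2\theta\varphi(3\theta/4)$, by the mean value theorem. By \eqref{e1}, the contributions are $\lesssim\theta^{5/2}e^{-\theta^2/32}K$.
\item If $W>\theta/4$ and $x\le-y$, both integrands are at most $W\varphi(y)\le4W^2/\theta^2$. By \eqref{e2}, the contributions are $\lesssim K/\theta$.
\item If $x>-y$, then $W\ge\theta/2$. By \eqref{chi}, $W\varphi\lesssim(y/\theta)W^2\chi$, so \eqref{e3} bounds the contribution to $D$ by a constant times $yK/\theta$. For $B$, we have $W\Phi\lesssim\theta^{-1/3}W^2\chi$ when $x\le\theta^{1/3}$, and $W\Phi\lesssim\theta^{-1/3}W[m(x)-m(-\theta)]$ otherwise. By \eqref{e3} and \eqref{Kform}, the contribution is $\lesssim\theta^{-1/3}K$.
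\end{itemize}
Thus $\Lambda-1=D/K\lesssim\sqrt{\ln\theta}/\theta$, which is the first bound in \eqref{goal}. We also obtain $b\lesssim\theta^{-1/3}$.

\emph{Restoring stability.} Let a subscript $\delta$ denote the state $(r,\theta+\delta)$. We have $B=\lambda bA\le\theta b^2A$ and $f_r>A$. The last identity in \eqref{ids} then gives $P\ge\theta(1-b^2)A\ge\theta A/2$.

Under the law $Q$ of Sect.~C, the mean of $x$ is $D/P-\theta>-\theta$. By Jensen's inequality, for $0\le\delta\le1/(2\theta)$,
\[
P_\delta=Pe^{-\delta^2/2}\,\E_Qe^{\delta x}\ge Pe^{-\delta^2/2-\theta\delta}\ge P/2 .
\]
In this range $M_\delta\le M\le A$, so
\[
\frac d{d\delta}(A-f_r)_\delta=P_\delta-2M_\delta\ge(\theta/4-2)A\ge\theta A/8 .
\]
Choose $\delta=8(\Lambda-1)/\theta$, which lies in the range if $\theta_0$ is large. Since $A-f_r=-(\Lambda-1)A$ at $\delta=0$, the new state has $\Lambda_\delta\le1$.

It remains to bound its load. The function $\varphi+m$ is increasing, so $\av{W(\varphi+m)(x-\delta)}\ge0$. Therefore $d^2K_\delta/d\delta^2=D_\delta\ge-K_\delta\ge-K$. Also $d^2A_\delta/d\delta^2=2(f_r)_\delta\le2f_r$. Taylor's formula gives
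\[
K_\delta\ge K(1-b\delta-\delta^2/2),\qquad A_\delta\le A(1-2b\delta+\Lambda\delta^2).
\]
Hence
\[
\frac{\aF}{\aH}\ge\frac{K_\delta^2/K^2}{A_\delta/A}\ge\frac{1-2b\delta-\delta^2}{1-2b\delta+\Lambda\delta^2}\ge1-2(1+\Lambda)\delta^2 .
\]
This is the second bound in \eqref{goal}. The strict lower bounds in Theorem~\ref{t3} are part of Theorem~\ref{t2}. \hfill$\square$

\end{document}
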